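# ReLU networks need either constant or linear width to be free of spurious valleys

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-hidden-layer ReLU network can fit $n$ samples in general position in $\mathbb R^d$ with $O(n/d)$ neurons. Its loss surface is known to be free of spurious valleys at width $n$. This paper determines where between these two widths the valleys disappear on typical inputs. We first prove that *every* input set in general position has an open set of labels with a spurious valley, at each width up to $n/2-d$. We then prove that for Gaussian inputs the critical width undergoes an all-or-nothing transition. There is a sample size $n_*(d)$, between $1.12d$ and $2d+1$, with the following property. For $n\le n_*-\varepsilon d$, a number of neurons depending only on $\varepsilon$ makes all sublevel sets connected, for all labels. For $n\ge n_*+\varepsilon d$, spurious valleys persist up to a width proportional to $n$.

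## 1 Introduction

Over-parameterization is a standard explanation for the success of descent methods in deep learning. One precise form of it concerns *spurious valleys*, the regions from which no descent path approaches the optimal risk. A hidden layer with as many neurons as samples leaves no such region (Venturi et al., 2019). However, that layer has about $nd$ parameters, while $4\lceil n/d\rceil$ neurons already fit arbitrary labels (Bubeck et al., 2020).

For typical inputs, the range between $n/d$ and $n$ has remained open. Known valleys of the empirical risk at linear width use specially constructed inputs (Sharifnassab et al., 2020). Known positive results near width $n/d$ cover most of the parameter space, but not all of it (Soudry & Hoffer, 2018; Karhadkar et al., 2024). We settle the order of the critical width for Gaussian inputs, outside a window of $o(d)$ sample sizes:

> *Below a threshold sample size, a constant number of neurons removes all spurious valleys. Above it, a number proportional to the sample size is necessary.*

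First, we prove that general position does not bring the critical width down to the parameter-counting bound. When $n\ge(2+\varepsilon)d$, the critical width is $\Theta(n)$ for every input set in general position.

Second, we describe the transition for Gaussian inputs.

- **A constant-width phase.** Up to a sample size $n_*(d)>1.12d$, boundedly many neurons give a descent path from every point to zero risk. The inputs in this phase can have linearly many independent affine dependencies.
- **A linear-width phase.** Just beyond $n_*(d)$, networks with order $n^2$ parameters still have spurious valleys.
- **A geometric threshold.** The number $n_*(d)$ is the sample size at which a certain kind of hyperplane through $d$ inputs first appears.

The proofs grow out of two ideas in He, Wang & Tao (2020). They construct local minima by keeping samples on one linear piece of the activation. They also use the fact that, within an activation cell, the output is linear in the products of inner and outer weights. Their local minima exist at all large widths, so in general they are not valleys. We keep only *part* of the sample on a linear piece, and use that part to confine each neuron to a line. Linearity within a cell then shows that a confinement of this kind is the only obstacle to pruning a network to constant size.

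**Notations.** We write $[n]=\{1,\dots,n\}$ and $\sigma(t)=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Inequalities between vectors are entrywise. For an index set $T$, the matrix $Z_T$ consists of the rows of $Z$ in $T$. "With high probability" means with probability tending to one as $d\to\infty$, uniformly in $n$.

## 2 Related work

Several works remove valleys by using a wide layer. Venturi et al. (2019) show that width $n$ suffices. Nguyen (2019; 2021) proves that sublevel sets are connected, for activations such as the leaky ReLU, when the inputs are linearly independent or the first layer has $n+1$ neurons. Wang et al. (2022) and Kim et al. (2025) obtain related results under weight decay, using Carathéodory-type pruning. Our Proposition 2 refines such pruning by charging each surviving neuron many dimensions instead of one.

The closest lower bound is due to Sharifnassab et al. (2020). They show that *some* training sets of size $n\ge m+2d-2$ trap a ReLU network of width $m$. Our Theorem 1 reaches about half their width, but holds for all inputs in general position. Yun et al. (2019) and He et al. (2020) also treat general data, but construct local minima without a barrier around them. Safran & Shamir (2018) and Zimmermann et al. (2026) construct spurious minima in teacher–student models.

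Other works give weaker guarantees at smaller widths. Soudry & Hoffer (2018) and Karhadkar et al. (2024) show that most cells contain no bad differentiable local minimum. Nguyen et al. (2021) connect pairs of solutions with good features, and Baturin (2026) bounds barrier heights. None of these decides whether valleys exist.

Linearity within a cell also appears in Safran & Shamir (2016) and Pilanci & Ergen (2020). The neighborliness of Gaussian polytopes, which we reprove in a weak form, is studied by Donoho & Tanner (2005).

## 3 Spurious valleys persist up to linear width

### 3.1 Preliminaries

Let $x_1,\dots,x_n\in\mathbb R^d$ be the inputs and $Y\in\mathbb R^n$ the labels. Put $z_i=(x_i,1)$, and let $X$ and $Z$ have rows $x_i$ and $z_i$. A neuron is a vector $w=(w',w'')\in\mathbb R^d\times\mathbb R$, and its output is $\phi(w)=\sigma(Zw)$. A network of width $m$ has parameters $\theta=((a_j,w_j)_{j\le m},b)$. Its output and empirical risk are
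$$\hat Y=\sum_{j=1}^m a_j\phi(w_j)+b\mathbf 1,\qquad \mathcal R(\theta)=\tfrac12\|\hat Y-Y\|^2 .$$

**Assumption 1 (General position).** Any $d+1$ or fewer of the vectors $z_i$ are linearly independent.

**Definition 1 (Spurious valley and critical width).** A spurious valley is a path component of a sublevel set $\{\mathcal R\le t\}$ on which the infimum of $\mathcal R$ exceeds its global infimum. The critical width $M(X)$ is the least $M$ such that no width $m\ge M$ and no label vector give a spurious valley.

We always have $M(X)\le n$ (Venturi et al., 2019; the output bias does not affect their argument).

### 3.2 Main result

**Theorem 1.** *Under Assumption 1, for every width $1\le m\le n/2-d$ there is a nonempty open set of label vectors for which $\mathcal R$ has a spurious valley. In particular, $M(X)>n/2-d$.*

For example, take $n=4d$. Sixteen neurons fit all labels, yet $d$ neurons can be trapped.

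### 3.3 Proof skeleton

The proof looks for the following configuration in the data.

**Definition 2 (Track).** A track is a segment $w(\tau)=w+\tau e$, $\tau\in[0,1]$, with $w$ and $e$ linearly independent, such that:

- **(T1)** $Z_Bw(\tau)=0$ for all $\tau$, for some set $B$ of $d-1$ indices.
- **(T2)** If $A$ is the set of indices with $z_i\cdot w(\tau)>0$ for all $\tau$, then only $u=0$ satisfies $Z_Au=0$ and $Z_Bu\le0$.
- **(T3)** Some index $i_0$ has $z_{i_0}\cdot w(\tau)<0$ for all $\tau$.

An index *crosses* the track if $z_i\cdot w(0)$ and $z_i\cdot w(1)$ have strictly opposite signs. The *length* of the track is the number of crossing indices.

A track remains a track when more inputs are added.

**Stage (1): A long track gives a valley.** The samples in $A$ stay on one linear piece. Their linear contribution turns the one-sided kinks of the samples in $B$ into two-sided walls. Between the walls, the crossing samples cut the track into $m$ wells, and we place one neuron in each.

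**Proposition 1.** *Under Assumption 1, a track of length at least $2m-1$ gives a spurious valley at width $m$ for a nonempty open set of labels.*

**Stage (2): Long tracks exist.** We rotate a hyperplane around a ridge of the convex hull of the inputs.

Appendix A contains both stages.

## 4 An all-or-nothing transition

### 4.1 Preliminaries

For a neuron $w$, let $P(w)$, $S(w)$ and $N(w)$ be the sets of indices where $z_i\cdot w$ is positive, zero and negative.

**Definition 3 (Pinned neuron).** A neuron $w\ne0$ is pinned if some nonzero $c\in\ker Z^\top$ satisfies $c\ge0$ on $S(w)$ and $c=0$ on $N(w)$.

Under Assumption 1 and for $S(w)\ne\emptyset$, this has a geometric meaning. The affine hull of the active inputs meets the convex hull of the inputs lying on the neuron's hyperplane.

In the probabilistic statements below, $x_1,x_2,\dots$ are independent $N(0,I_d)$ vectors. Assumption 1 then holds almost surely.

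**Definition 4 (Pinning threshold).** Let $n_*(d)$ be the least $n$ such that, with probability at least $1/2$, the first $n$ inputs have a pinned neuron with $|S(w)|=d$.

### 4.2 Main results

**Theorem 2 (Constant or linear width).** *For all large $d$, we have $1.12d<n_*(d)\le2d+1$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that each of the following holds with high probability.*

1. *If $n\le n_*(d)-\varepsilon d$, then for every width $m\ge C_\varepsilon$ and all labels, every parameter is joined to a point of zero risk by a path of non-increasing risk. Moreover, every sublevel set is path connected.*
2. *If $n\ge n_*(d)+\varepsilon d$, then every width $1\le m\le n/C_\varepsilon$ has a spurious valley for a nonempty open set of labels.*

*Thus $M(X)=\Theta(1)$ in the first case and $M(X)=\Theta(n)$ in the second.*

The theorem rests on two propositions. The first is deterministic.

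**Proposition 2 (Pruning).** *Let Assumption 1 hold and let $k$ be a positive integer. Suppose that:*

- *(i) every nonzero $c\in\ker Z^\top$ has more than $2k$ negative entries;*
- *(ii) every pinned neuron has $|S(w)|\le d+1-k$.*

*Then the conclusions of Theorem 2(1) hold at every width $m\ge4+2n/k$.*

**Proposition 3 (Amplification).** *For every $\varepsilon\in(0,1/2]$ there are $\delta,\ell>0$ with the following property. Let $n\le2d+1$. Suppose that, with probability at least $1/d$, the first $n$ inputs have a pinned neuron with $|S(w)|\ge(1-\delta)d$. Then, with high probability, the first $n+\lfloor\varepsilon d\rfloor$ inputs have both a track of length at least $\ell d$ and a pinned neuron with $|S(w)|=d$.*

### 4.3 Discussions and proof techniques

**Why constant width can suffice.** Within a closed cell, the neuron outputs that sum to a given $\hat Y$ form a polyhedron. At a vertex, the subspaces in which the individual outputs can move are independent, so their dimensions sum to at most $n$. A neuron has few such dimensions only if it is pinned on nearly $d$ samples or is active on few samples. The first case is excluded by hypothesis, and neurons of the second kind can be merged.

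**Why there is no intermediate phase.** One neuron pinned on nearly $d$ samples can be extended to a long track using $\varepsilon d$ further samples. The difficulty is that the vector $c$ in Definition 3 may put much of its mass on a few samples, and moving the neuron may deactivate them. We replace all these samples by a single Gaussian vector, at a small exponential cost in probability. A single sample is easy to keep active, and Gaussian concentration recovers the lost probability.

**Scope.** The inputs are typical, but the labels and starting points are worst-case, as in the width-$n$ theorems. We make no claim about how often a random initialization falls into a valley.

The proofs are in Appendix B.

## 5 Conclusion and future directions

Fitting the data and removing all spurious valleys require very different widths. The second width is linear in $n$ for every input set in general position with $n\ge(2+\varepsilon)d$. For Gaussian inputs, it jumps from constant to linear within $o(d)$ samples. Two questions remain.

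- **Locate the threshold.** We have not computed $n_*(d)/d$, nor shown that it converges.
- **Treat typical labels.** Our bad labels form an open set. Whether random labels behave in the same way is unknown.

## Appendix A Proof of Theorem 1

### A.1 Stage (1): Proof of Proposition 1

For $r\in\mathbb R^n$, write $g_r(u)=\langle r,\phi(u)\rangle$. This function is Lipschitz and positively homogeneous. Let $L=\ker Z_B=\operatorname{span}(w,e)$.

**Step (a). Construct the residual.**

By (T2), the subspace $\{Z_Bu:Z_Au=0\}$ contains no nonzero nonpositive vector. Stiemke's alternative gives a strictly positive vector $c_B$ orthogonal to it. Hence $Z_B^\top c_B$ lies in the row space of $Z_A$, and $c_B$ extends to a vector $c$ with
$$Z^\top c=0,\qquad c>0\text{ on }B,\qquad c=0\text{ outside }A\cup B. \tag{1}$$
Let $r^1$ equal $c$ on $A$, $2c$ on $B$, and zero elsewhere. Whenever $Z_Au\ge0$,
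$$g_{r^1}(u)=-\sum_{i\in B}c_i\,z_i\cdot u+2\sum_{i\in B}c_i\,\sigma(z_i\cdot u)=\sum_{i\in B}c_i|z_i\cdot u|. \tag{2}$$

By Assumption 1, any two vectors $z_i$ with $i\notin B$ restrict to independent linear functionals on $L$. In particular, different indices cross the track at different times. Choose $2m-1$ crossing times $0<\tau_1<\dots<\tau_{2m-1}<1$.

Every continuous piecewise affine function on $[0,1]$ with breakpoints among these times has the form $\tau\mapsto g_r(w(\tau))$. Indeed, the crossing indices supply the jumps in slope, and two indices of $A$ supply the affine part. Note that (T2) forces $|A|\ge2$.

Put $v_j=w(\tau_{2j-1})$ for $j\in[m]$. The values $g_r(v_j)$ can be prescribed freely, so $\phi(v_1),\dots,\phi(v_m)$ are linearly independent.

Let $\psi$ be the piecewise affine function equal to $0$ at the odd-numbered times, and equal to $1$ at the even-numbered times and at both endpoints. Choose $r^0$ with $g_{r^0}(w(\tau))=\psi(\tau)$. Define the closed convex cone
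$$U=\{\alpha(w(\tau)+\xi):\ \alpha\ge0,\ \tau\in[0,1],\ \xi\in L^\perp,\ \|\xi\|\le\xi_0\}.$$
Here $\xi_0>0$ is so small that $Z_Au>0$ and $z_{i_0}\cdot u<0$ on $U\setminus\{0\}$. Each $v_j$ is interior to $U$, and $0\in\partial U$.

Set $r=r^0+Kr^1$, and then change the entry $r_{i_0}$ so that $\langle r,\mathbf 1\rangle=0$. This change does not affect $g_r$ on $U$. The right side of (2) is a norm on $L^\perp$. Therefore, for large $K$,
$$g_r\big(\alpha(w(\tau)+\xi)\big)\ge\alpha\big(\psi(\tau)+\|\xi\|\big)\quad\text{on }U,$$
with equality when $\xi=0$. Thus $g_r\ge0$ on $U$, and its zeros in $U$ are exactly the rays through $v_1,\dots,v_m$.

**Step (b). Construct the barrier.**

Let $F=\sum_j\phi(v_j)$ and $Y=F-\lambda r$, where $\lambda>0$. Consider the open set
$$\Omega=\{\theta:\ a_j>0\text{ and }w_j\in\operatorname{int}U\text{ for all }j\}.$$
On its closure, $u_j=a_jw_j$ lies in $U$ and $\hat Y=\sum_j\phi(u_j)+b\mathbf 1$. Since $r$ is orthogonal to $F$ and $\mathbf 1$,
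$$\mathcal R(\theta)=\mathcal R_0+\lambda\sum_jg_r(u_j)+\tfrac12\|\hat Y-F\|^2,\qquad \mathcal R_0=\tfrac12\lambda^2\|r\|^2. \tag{3}$$
Hence $\inf_\Omega\mathcal R=\mathcal R_0$, attained at $a_j=1$, $w_j=v_j$, $b=0$.

We claim that $\inf_{\partial\Omega}\mathcal R>\mathcal R_0$. Otherwise (3) gives a sequence in $\partial\Omega$ along which $\hat Y\to F$ and every $g_r(u_j)\to0$. Coordinate $i_0$ shows that $b\to0$. For $i\in A$, the ratio $z_i\cdot u/\|u\|$ is bounded below by a positive constant on $U\setminus\{0\}$. Coordinate $i$ therefore shows that the $u_j$ are bounded.

Pass to a convergent subsequence. In the limit, each $u_j$ lies on one of the $m$ rays. At least one $u_j$ lies in $\partial U$, and must therefore be zero. So $F$ is a combination of at most $m-1$ of the vectors $\phi(v_j)$. This contradicts their independence.

**Step (c). Show that the valley is spurious.**

The vector $p=\phi(w(0))$ satisfies $\langle r,p\rangle=\psi(0)=1$. A single neuron produces the output $-\lambda p/\|p\|^2$, whose risk is
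$$\tfrac12\lambda^2\big(\|r\|^2-\|p\|^{-2}\big)+O(\lambda).$$
For large $\lambda$ this is below $\mathcal R_0$. Consequently,
$$\inf\mathcal R<\inf_\Omega\mathcal R<\inf_{\partial\Omega}\mathcal R. \tag{4}$$
The quantity $\sqrt{2\mathcal R(\theta)}$ is $1$-Lipschitz in $Y$ for every $\theta$, so (4) holds on an open set of labels. Take a level strictly between the last two terms of (4). Its sublevel set meets $\Omega$ and avoids $\partial\Omega$. Any path component that meets $\Omega$ stays in $\Omega$ and is a spurious valley. ∎

### A.2 Stage (2): Constructing a track

Suppose $n\ge2d+2m$. By Assumption 1, every facet of the convex hull of the inputs contains exactly $d$ inputs. Remove one input from a facet, and let $B$ index the others. A small perturbation of the facet's supporting functional gives $u\in\ker Z_B$ with $z_i\cdot u>0$ for all $i\notin B$.

Complete $u$ to a basis $(u,v)$ of $\ker Z_B$. The $n-d+1$ ratios $t_i=(z_i\cdot v)/(z_i\cdot u)$, $i\notin B$, are distinct by Assumption 1. The neuron $v-tu$ is active on sample $i\notin B$ exactly when $t<t_i$.

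Let $t$ run from a point between the first and second smallest ratios to a point between the $2m$-th and $(2m+1)$-th. The sample with the smallest ratio gives (T3), and the next $2m-1$ samples cross. The remaining $n-d+1-2m\ge d+1$ samples belong to $A$. So $Z_A$ is injective, which gives (T2). Proposition 1 now proves Theorem 1. ∎

## Appendix B Proofs of Proposition 2, Proposition 3, and Theorem 2

### B.1 Proof of Proposition 2

Put $m_0=2+\lfloor n/k\rfloor$, so that $m\ge2m_0$. For $T\subseteq[n]$, define
$$K_T=\{u:\ Z_Tu\ge0,\ Z_{[n]\setminus T}\,u\le0\}.$$
The map $\phi$ is linear on this convex cone. Hypothesis (i) and Farkas' lemma give the following fact:
$$\text{if }|T|\le2k,\text{ every }p\ge0\text{ supported in }T\text{ equals }\phi(u)\text{ for some }u\in K_T. \tag{5}$$
Indeed, if the system $Z_Tu=p_T$, $Z_{[n]\setminus T}\,u\le0$ were infeasible, some nonzero $c\in\ker Z^\top$ would be nonnegative outside $T$.

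**Step (a). Prune to $m_0$ neurons without changing the output.**

Fix $\theta$. We can make every $a_j=\pm1$ along a path of constant output. If $a_j\ne0$, we rescale. If $a_j=0$, we first move $w_j$ to zero.

Let $J=\{j:\phi(w_j)\ne0\}$. Among all networks with $a_j=\pm1$ that are reachable from $\theta$ at constant output, choose one that minimizes first $|J|$ and then $\sum_j|P(w_j)|$. Write $P_j=P(w_j)$, and consider
$$\Pi=\Big\{(p_j)_{j\in J}:\ p_j\in\phi(K_{P_j}),\ \sum_{j\in J}a_jp_j=\hat Y-b\mathbf 1\Big\}.$$
This is a nonempty polyhedron in a nonnegative orthant, so it has a vertex. Every point of $\Pi$ is reached at constant output by moving the $w_j$ linearly inside the cones $K_{P_j}$. Move to a vertex. The active sets can only shrink, so by minimality they are unchanged.

For each $j\in J$ we now define a subspace $E_j\subseteq\mathbb R^n$. It has the property that $p_j\pm st\in\phi(K_{P_j})$ for every $t\in E_j$ and all small $s>0$. Write $S_j=S(w_j)$.

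- *If $w_j$ is pinned*, let $E_j=\{Z_{P_j}u:Z_{S_j}u=0\}$, padded with zeros. A nonzero vector in $\ker Z^\top$ has at least $d+2$ nonzero entries, so $|P_j\cup S_j|\ge d+2$. Hence $Z_{P_j}$ is injective on $\ker Z_{S_j}$. By (ii), $\dim E_j=d+1-|S_j|\ge k$.
- *If $w_j$ is not pinned*, let $E_j=\mathbb R^{P_j}$. For every $t\in\mathbb R^{P_j}$, Farkas' lemma gives $u$ with $Z_{P_j}u=t$ and $Z_{S_j}u\le0$. Then $w_j+su\in K_{P_j}$ for small $s>0$. Here $\dim E_j=|P_j|$.

A nontrivial relation $\sum_ja_jt_j=0$ with $t_j\in E_j$ would put a segment through the vertex. So the subspaces are independent, and $\sum_j\dim E_j\le n$.

Next suppose that distinct $j,l\in J$ have $a_j=a_l$ and $|P_j|,|P_l|\le k$. Apply (5) with $T=P_j\cup P_l$. It gives $u,\tilde u\in K_T$ with $\phi(u)=p_j$ and $\phi(\tilde u)=p_j+p_l$. The fibers of $\phi$ are convex, so we can move $w_j$ to $u$ at constant output. Then move it linearly to $\tilde u$ while scaling $w_l$ linearly to zero. The output stays constant and $|J|$ drops, contradicting minimality.

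Thus at most two indices in $J$ have $|P_j|\le k$. All the others have $\dim E_j\ge k$, and so $|J|\le m_0$. Finally, move $a_j$ to zero for $j\notin J$. These neurons are now *free*: their inner weights can be moved arbitrarily.

**Step (b). Descend and connect.**

Split the positive and negative entries of $Y-\hat Y$ into groups of at most $2k$. By (5), this vector is the output of at most $m_0$ neurons. Give their inner weights to free neurons, and increase the outer weights linearly from zero. The output moves on a straight line to $Y$, so the risk decreases to zero.

It remains to connect two points of zero risk. Prune both by Step (a). A neuron can be relocated to a free position by copying its inner weights and transferring its outer weight. Since $m\ge2m_0$, we may arrange that the two networks use disjoint positions. By moving free neurons, we may then arrange that all their inner weights agree. Linear interpolation of the outer weights and output biases now keeps the output equal to $Y$. ∎

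### B.2 Proof of Proposition 3

We use Lemmas 2 and 3 from Appendix B.4, including their functions $\eta(\cdot)$ and $p(\cdot)$. We also use two standard results.

- **Nets** (Blumer et al., 1989). For a family of sets of VC dimension at most $V$, an i.i.d. sample of size $C(V\log(2/p)+\log(2/\zeta))/p$ meets every member of measure at least $p$, with probability at least $1-\zeta$. Here $C$ is absolute.
- **Gaussian concentration** (Maurey, 1991). If two sets are at Euclidean distance at least $t$, the product of their standard Gaussian measures is at most $e^{-t^2/4}$.

Throughout, $d$ is large compared with all constants. All choices below are semialgebraic and can be made measurably.

**Constants.** Let $p_0=\mathbb P(N(0,1)\ge20)$, and set
$$\kappa=p_0\varepsilon/100,\qquad \eta=\eta(\kappa),\qquad \beta=\kappa\eta^2/200 .$$

**Definition 5 (Approximate pin).** A $(\rho,\gamma)$-pin of $x_1,\dots,x_{n+1}$ consists of disjoint sets $S,P\subseteq[n]$, a unit neuron $w$, and a vector $c\in\mathbb R^{n+1}$ with $\|c\|^2=d$, such that:

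- **(A1)** $|S|\ge(1-\gamma)d$, $c\ge0$ on $S$, and $c$ is supported in $S\cup P\cup\{n+1\}$.
- **(A2)** $\|c_T\|\le\beta\sqrt d$ for every $T\subseteq[n]$ with $|T|\le\rho d$.
- **(A3)** Each of $\|Z_Sw\|$, $\|\sigma(-Z_Pw)\|$ and $-z_{n+1}\cdot w$ is at most $\gamma\sqrt d$.
- **(A4)** $\|\sum_{i\le n+1}c_iz_i\|\le\gamma d$.

#### Stage (1): From an approximate pin to a track

**Lemma 1.** *For every $\rho\in(0,\beta]$ there are $\gamma(\rho),\ell(\rho)>0$ such that the following implication holds with high probability. If the first $n+1$ inputs have a $(\rho,\gamma(\rho))$-pin, then the first $n+\lfloor\varepsilon d\rfloor$ inputs have a track of length at least $\ell(\rho)d$ and a pinned neuron with $|S(w)|=d$.*

*Proof.* Put
$$\kappa_1=\rho/10,\qquad \eta_1=\eta(\kappa_1),\qquad \omega=\eta_1\sqrt{\kappa_1}/12 .$$
Choose $\nu\in(0,\kappa_1]$ so small that the net theorem holds with high probability for VC dimension $2\nu d$, measure $p(\omega)$ and sample size $\lfloor\varepsilon d/4\rfloor$. Then choose $\gamma>0$ with
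$$\gamma\le\nu,\qquad \gamma+2\gamma^2/\eta_1^2\le\kappa_1,\qquad 3\gamma\le\omega\,\eta(\nu).$$
We use Lemma 2 with the three parameters $\kappa,\kappa_1,\nu$, and add its failure probability to those below.

Select a pin using only the first $n+1$ inputs. Let $F_1,F_2,F_3$ be disjoint groups of $\lfloor\varepsilon d/4\rfloor$ further inputs.

**Step (a). Most active samples have a margin.**

First, $\|w'\|\ge1/10$. Otherwise $|w''|>0.99$, and (U0) gives
$$\|Z_Sw\|\ge0.99\sqrt{(1-\gamma)d}-0.4\sqrt d,$$
contradicting (A3). An independent input therefore has $z\cdot w\ge1$ with probability at least $p_0$, and likewise $z\cdot w\le-1$. With high probability, $F_1$ contains at least $10\kappa d$ inputs of each kind.

By (A3), all but $\gamma^2d/\eta_1^2$ indices of $S$ have $|z_i\cdot w|\le\eta_1$. Also, at most $\gamma^2d/\eta_1^2$ indices of $P$ have $z_i\cdot w<-\eta_1$. By (U1), fewer than $(1+\kappa_1)d$ indices in total have $|z_i\cdot w|\le\eta_1$. Together with (A1), these facts give
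$$|S|\le(1+2\kappa_1)d,\qquad \#\{i\in P:z_i\cdot w\le\eta_1\}\le2\kappa_1d. \tag{6}$$

**Step (b). Move to a hyperplane through $d$ inputs.**

Choose $S_1\subseteq S$ of size $\lfloor(1-\nu)d\rfloor-1$. By (U2), the rows indexed by $S_1\cup\{n+1\}$ have least singular value at least $\eta(\nu)\sqrt d$. Hence there is a neuron $w_1$ with
$$Z_{S_1}w_1=0,\qquad z_{n+1}\cdot w_1=z_{n+1}\cdot w+2\gamma\sqrt d>0,\qquad \|w_1-w\|\le\frac{3\gamma}{\eta(\nu)}\le\omega .$$
The space $L=\ker Z_{S_1}$ has dimension $h\le2\nu d$. Consider the polyhedron
$$Q=\{v\in L\cap w_1^\perp:\ (z_i\cdot w_1)\,(z_i\cdot(w_1+v))\ge0\text{ for all }i\in F_2\}.$$

The sets $\{x:(z\cdot w_1)(z\cdot u)<0\}$, with $z=(x,1)$ and $u\in L$, are the negativity sets of a vector space of functions of dimension at most $h$. Their VC dimension is therefore at most $h$. Since $F_2$ is independent of $L$ and $w_1$, Lemma 3 and the net theorem apply. They show that, with high probability, $Q$ contains no vector of norm $\omega$. As $Q$ is convex and contains zero, it lies in the ball of radius $\omega$.

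Let $v$ be a vertex of $Q$ maximizing $z_{n+1}\cdot v$, and put $w_2=w_1+v$. Then $z_{n+1}\cdot w_2>0$. The neuron $w_2$ vanishes on $S_1$ and on $h-1$ inputs of $F_2$, hence on exactly $d$ inputs.

**Step (c). Extend to a segment.**

Let $B$ consist of $S_1$ and $h-2$ of those inputs of $F_2$, so that $|B|=d-1$. Choose $e\in\ker Z_B$ with $e\perp w_2$, $\|e\|=\omega$ and $z_{n+1}\cdot e\ge0$. The segment $w_2+\tau e$ satisfies (T1), and its set $A$ contains $n+1$. By Lemma 3, with high probability at least $p(\omega)\varepsilon d/10$ inputs of $F_3$ cross it.

Both endpoints lie within $3\omega$ of $w$. By (U0), at most $2(12\omega/\eta_1)^2d=2\kappa_1d$ indices have $|z_i\cdot(u-w)|\ge\eta_1$ at one of the endpoints $u$. Every other index with $|z_i\cdot w|>\eta_1$ keeps its sign along the whole segment. Step (a) therefore gives (T3), together with
$$|A\cap F_1|\ge8\kappa d,\qquad |P\setminus A|\le4\kappa_1d .$$
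By (6), we also have $|S\setminus S_1|\le4\kappa_1d$. So the set $T=(S\setminus S_1)\cup(P\setminus A)$ has at most $\rho d$ elements.

**Step (d). Verify (T2).**

Suppose that a unit vector $u$ has $Z_Au=0$ and $Z_Bu\le0$. Then
$$\sum_{i\le n+1}c_i\,z_i\cdot u=-\sum_{i\in S_1}c_i|z_i\cdot u|+\sum_{i\in T}c_i\,z_i\cdot u .$$
By (A2), (A4) and (U0),
$$\sum_{i\in S_1}c_i|z_i\cdot u|\le(\gamma+4\beta)d\le5\beta d. \tag{7}$$

By (A4) and (U3), more than $(1-\kappa)d$ indices have $|c_i|\ge\eta/40$. At most $\kappa d$ of them lie in $T$, and the rest lie in $A$ or $S_1$. Those in $A$ have $z_i\cdot u=0$. By (7), at most $200\beta d/\eta^2=\kappa d$ of those in $S_1$ have $|z_i\cdot u|>\eta$.

Thus at least $(1-3\kappa)d$ of the first $n+1$ indices have $|z_i\cdot u|\le\eta$. Adding $A\cap F_1$ gives at least $(1+5\kappa)d$ such indices, contradicting (U1).

The segment is therefore a track, and we may take $\ell(\rho)=p(\omega)\varepsilon/10$. The vector in (1) shows that $w_2$ is pinned. ∎

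#### Stage (2): From a rare exact pin to a likely approximate pin

**Step (a). Find a scale that carries little mass.**

Let $q=\lceil2/\beta^2\rceil$ and $\rho_1=\beta$. For $s=1,\dots,q$, put $\gamma_s=\gamma(\rho_s)$ and choose
$$0<\rho_{s+1}\le\min\{\rho_s/2,\ \gamma_s^2/100\}$$
so small that
$$\binom{3d}{\lfloor\rho_{s+1}d\rfloor}(300/\gamma_s)^{\rho_{s+1}d}\le e^{\gamma_s^2d/200}. \tag{8}$$
Define $\delta=\min_{s\le q}\gamma_s/4$ and $\ell=\min_{s\le q}\ell(\rho_s)$.

With probability at least $1/(2d)$, the bound (U0) holds and the first $n$ inputs have a pinned neuron $w$ with $|S(w)|\ge(1-\delta)d$. Normalize $\|w\|=1$, and let $c$ be as in Definition 3, with $\|c\|^2=d$.

Order the entries of $c$ by decreasing absolute value, and put $r_s=\lfloor\rho_sd\rfloor$. The $q$ blocks of ranks $(r_{s+1},r_s]$ are disjoint. So for some $s$, the block has squared norm at most $d/q$.

Let $H$ index the $r_{s+1}$ largest entries. The chosen block consists of the largest entries outside $H$, and it has at least $r_s/2$ of them. Hence
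$$\|c_T\|^2\le2d/q\le\beta^2d\quad\text{whenever }T\cap H=\emptyset\text{ and }|T|\le\rho_sd. \tag{9}$$

**Step (b). Replace the heavy samples by one sample.**

Write $\gamma=\gamma_s$ and $t=\|c_H\|$. For each possible $s$ and $H$, fix in advance a $(\gamma/100)$-net of the unit sphere of $\mathbb R^H$, of size at most $(300/\gamma)^{|H|}$. Choose $a$ in this net with $\|c_H-ta\|\le\gamma\sqrt d/100$, and put $g=X_H^\top a$. Since $Z^\top c=0$,
$$\Big\|\sum_{i\notin H}c_iz_i+t\,(g,0)\Big\|\le\|X_H^\top(ta-c_H)\|+\Big|\sum_{i\in H}c_i\Big|\le\frac{4\gamma d}{100}+\sqrt{\rho_{s+1}}\,d\le\frac{\gamma d}4. \tag{10}$$

Apply the pigeonhole principle first to $s$, and then to $(H,a)$ using (8). There is a *deterministic* triple $(s,H,a)$ for which this construction succeeds with probability at least $e^{-\gamma^2d/200}/(2qd)$. For this triple, $g$ is standard Gaussian and independent of $(x_i)_{i\notin H}$.

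Let $\mathcal E$ be the set of values of $((x_i)_{i\in[n]\setminus H},g)$ for which there exist a unit neuron $w$, disjoint sets $S,P\subseteq[n]\setminus H$, and numbers $(c_i)_{i\notin H}$ and $t$ such that:

- $|S|\ge(1-\gamma/2)d$, $Z_Sw=0$ and $Z_Pw\ge0$;
- $c\ge0$ on $S$, $c$ vanishes outside $S\cup P$, and $\sum_{i\notin H}c_i^2+t^2=d$;
- inequality (9) holds, and the left side of (10) is at most $\gamma d/4$.

Taking $S=S(w)\setminus H$ and $P=P(w)\setminus H$ shows that $\mathbb P(\mathcal E)\ge e^{-\gamma^2d/200}/(2qd)$.

These conditions are unchanged under $(g,t)\mapsto(-g,-t)$, and negating $g$ preserves the Gaussian measure. So on at least half of the measure of $\mathcal E$, there is a witness with $g\cdot w'\ge0$.

We may now put $x_{n+1}$ in the role of $g$, because the joint laws agree. Set $c_{n+1}=t$ and $c_H=0$. Then $z_{n+1}\cdot w\ge-1$. Replacing $(g,0)$ by $z_{n+1}$ adds at most $\sqrt d$ to the left side of (10). Consequently,
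$$\mathbb P\big(x_1,\dots,x_{n+1}\text{ have a }(\rho_s,\gamma/2)\text{-pin}\big)\ge e^{-\gamma^2d/100}.$$

**Step (c). Recover the probability.**

Perturb the input matrix by at most $\gamma\sqrt d/2$ in Frobenius norm. The quantities in (A3) change by at most $\gamma\sqrt d/2$, and the quantity in (A4) by at most $\gamma d/2$. A $(\rho_s,\gamma/2)$-pin thus remains a $(\rho_s,\gamma)$-pin.

By Gaussian concentration, the probability that there is no $(\rho_s,\gamma)$-pin is at most
$$\exp\big(-\gamma^2d/16+\gamma^2d/100\big).$$
There are only $q$ possible values of $s$, so this bound tends to zero uniformly. Lemma 1 now proves Proposition 3. ∎

### B.3 Proof of Theorem 2

**Upper bound on $n_*$.** For $n=2d+1$, take a neuron that vanishes on a facet of the convex hull and is positive on the other $d+1$ inputs. The corresponding vectors $z_i$ span $\mathbb R^{d+1}$. Hence any positive coefficients on the facet extend to a vector in $\ker Z^\top$, and the neuron is pinned.

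**Lower bound on $n_*$.** For $n\le d+1$ there are no pinned neurons. Let $d+1<n\le1.12d$ and $k=n-d$. A pinned neuron with $|S(w)|=d$ gives a nonzero $c\in\ker X^\top$ with at most $k$ negative entries.

Almost surely, this kernel has dimension $k$, and any $k$ coordinates are independent on it. So $c$ has fewer than $k$ zeros, and a small perturbation inside the kernel makes them all positive. The kernel therefore meets an open orthant with at most $k$ negative signs.

The kernel meets exactly $2\sum_{i<k}\binom{n-1}{i}$ open orthants (Cover, 1965). By sign symmetry, each orthant is met with the same probability. The probability of such a pinned neuron is thus at most
$$2^{1-n}\Big(\sum_{i\le k}\binom ni\Big)^2\le2\cdot2^{\,n(2H_2(k/n)-1)},$$
where $H_2$ is the binary entropy. Since $k/n\le3/28$ and $H_2(3/28)<0.492$, this tends to zero.

In the remaining two parts we may assume $\varepsilon\le1/2$.

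**Part 1.** Let $n\le n_*-\varepsilon d$, and take $\delta$ from Proposition 3 with $\varepsilon/2$ in place of $\varepsilon$. A pinned neuron with $|S(w)|\ge(1-\delta)d$ exists with probability less than $1/d$. Otherwise, Proposition 3 would give a pinned neuron with $|S(w)|=d$ on fewer than $n_*$ inputs with high probability, contradicting Definition 4.

Next, let $c\in\ker Z^\top$ have $\|c\|^2=d$ and $j$ negative entries. Its entries sum to zero, so $\|c\|_1\le2\sqrt{jd}$. By (U3) with parameter $1/2$, we also have $\|c\|_1\ge\eta(1/2)d/80$. Hence $j\ge\delta_0d$, where $\delta_0=(\eta(1/2)/160)^2$.

With high probability, Proposition 2 therefore applies with $k=\lfloor\min\{\delta,\delta_0/3\}\,d\rfloor$. Since $n\le3d$, the width $4+2n/k$ is bounded in terms of $\varepsilon$ alone.

**Part 2.** Apply Proposition 3 at the sample size $n_*$. With high probability, the first $n_*+\lfloor\varepsilon d\rfloor$ inputs have a track of length at least $\ell d$, and so does every larger sample. For $n\le3d$, Proposition 1 gives valleys at all widths up to $\ell n/6$. For $n>3d$, Theorem 1 gives them at all widths up to $n/6$. ∎

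**Remark.** Xie (2026) shows that a Gaussian ReLU layer is injective with high probability above an expansion ratio smaller than $7$. Injectivity forces the range of the weight matrix to avoid every open orthant with fewer negative signs than the dimension of that range. Embedding $\ker X^\top$ in a uniformly random subspace of dimension $\lfloor n/7\rfloor$ then improves the lower bound to $n_*\ge(7/6-o(1))d$. Theorem 2 does not rely on this result.

### B.4 Two preparation lemmas

The first lemma collects standard consequences of net arguments for Gaussian matrices.

**Lemma 2.** *Consider $3d$ Gaussian inputs. For every $\kappa\in(0,1/2]$ there is $\eta=\eta(\kappa)\in(0,1/10)$ such that the following hold with probability $1-e^{-\Omega(d)}$.*

- **(U0)** $\|Z\|\le4\sqrt d$.
- **(U1)** *For every unit $u\in\mathbb R^{d+1}$, fewer than $(1+\kappa)d$ indices have $|z_i\cdot u|\le\eta$.*
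- **(U2)** *Every $c$ with at most $(1-\kappa)d$ nonzero entries satisfies $\|Z^\top c\|\ge\eta\sqrt d\,\|c\|$.*
- **(U3)** *If $\|c\|^2=d$ and $\|Z^\top c\|\le\eta d/4$, then more than $(1-\kappa)d$ entries satisfy $|c_i|\ge\eta/40$.*

*These properties pass to every subset of the inputs.*

*Proof.* The usual Gaussian norm bound gives $\|X\|\le3\sqrt d$ with probability $1-e^{-\Omega(d)}$. Then $\|Z\|^2\le9d+3d$, which proves (U0). Below we bound the probability that (U0) holds and another property fails. The letter $C$ denotes absolute constants.

For (U1), first suppose $\|u'\|<1/10$. Each counted index then has $|x_i\cdot u'|\ge0.89$, and (U0) allows fewer than $d$ such indices.

Cover the remaining unit vectors by an $\eta$-net drawn from that set, of size at most $(3/\eta)^{d+1}$. Put $j=\lceil(1+\kappa)d\rceil$. A violation gives a net point $v$ and a set $T$ of $j$ indices with $\|Z_Tv\|\le5\eta\sqrt j$. The entries of $Z_Tv$ are independent with densities at most $4$, so this event has probability at most $(C\eta)^j$. The union bound is
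$$2^{3d}(3/\eta)^{d+1}(C\eta)^j,$$
which is exponentially small when $\eta$ is small enough.

For (U2), take an $\eta$-net on the unit sphere of each allowed support. There are at most $2^{3d}(3/\eta)^{(1-\kappa)d}$ net points in total. A violation gives a net point $v$ with $\|X^\top v\|\le5\eta\sqrt d$, an event of probability at most $(C\eta)^d$. The union bound is again exponentially small for small $\eta$.

For (U3), the entries of $c$ smaller than $\eta/40$ in absolute value have total norm at most $\eta\sqrt d/20$. Let $\tilde c$ be the rest of $c$. Then $\|\tilde c\|\ge0.9\sqrt d$, while (U0) gives $\|Z^\top\tilde c\|\le0.45\eta d$. By (U2), $\tilde c$ has more than $(1-\kappa)d$ nonzero entries. ∎

**Lemma 3.** *For every $\omega\in(0,1]$ there is $p(\omega)>0$, independent of $d$, with the following property. Suppose that $\|w\|\le2$, $\|w'\|\ge1/20$, $v\perp w$ and $\|v\|=\omega$. Then $z=(x,1)$ with $x\sim N(0,I_d)$ satisfies*
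$$\mathbb P\big((z\cdot w)\,(z\cdot(w+v))<0\big)\ge p(\omega).$$

*Proof.* By rotation invariance we may take $d=2$. The admissible pairs $(w,v)$ then form a compact set, on which the probability is lower semicontinuous by Fatou's lemma. It suffices to show that the probability is positive for each pair.

Since $w'\ne0$ and $v$ is not a multiple of $w$, there is a point $x$ with $z\cdot w=0$ and $z\cdot v\ne0$. Near this point there is an open set on which $z\cdot w$ has the opposite sign to $z\cdot v$ and a smaller absolute value. The product is negative on that set. ∎
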